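# On level-bounded convex multiobjective problems, the objective values of the accelerated proximal gradient algorithm converge under 4/3-summable gradient errors, and 4/3 is sharp

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how large the gradient errors in the accelerated proximal gradient algorithm for convex multiobjective optimization can be before its objective values stop converging. Zhang and Yang studied the extrapolation $\frac{k-1}{k+\alpha-1}$, $\alpha>3$, and imposed $\sum k\|\epsilon^k\|<\infty$ to retain a fast rate. We prove that, if the initial level set is bounded, $\sum\|\epsilon^k\|^{4/3}<\infty$ already gives bounded iterates, convergent objective values and weakly Pareto optimal cluster points. For strictly convex objectives the iterates then converge. Further, for this extrapolation no nonincreasing tolerance $\delta_k$ with $\sum\delta_k^{4/3}=\infty$ is safe. For each such tolerance we construct two smooth, coercive, strictly convex objectives on $\mathbb R^3$, and errors $\|\epsilon^k\|\le\delta_k$, for which the merit function tends to zero while every Pareto optimal point is a cluster point. Without extrapolation, square-summable errors suffice for the same convergence conclusions.

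## 1 Introduction

We study the multiobjective problem
$$\min_{x\in\mathbb R^n}F(x),\qquad F=(F_1,\dots,F_m)^T,\tag{1}$$
whose components are
$$F_i=f_i+g_i,\qquad i=1,\dots,m.\tag{2}$$
Each $f_i:\mathbb R^n\to\mathbb R$ is convex with an $L$-Lipschitz gradient, $L>0$, and each $g_i:\mathbb R^n\to(-\infty,+\infty]$ is closed, proper and convex.

Such a problem usually has a whole front of Pareto optimal values. Descent methods, such as steepest descent [9] and the proximal gradient method [18], select a point of this front without weights being fixed in advance. Thus an inexact method raises two questions: whether it approaches the front, and whether it settles at one point of it.

For $m=1$ there is only one optimal value, and the second question does not arise. In that case FISTA [6] has the rate $O(1/k^2)$, and Attouch and Peypouquet [3] obtained $o(1/k^2)$ with the extrapolation $\frac{k-1}{k+\alpha-1}$, $\alpha>3$. Accelerated methods are more sensitive to errors than unaccelerated ones [7,14]. The usual hypothesis on the gradient errors is $\sum k\|\epsilon^k\|<\infty$, with smaller weights allowed for weaker momentum [2,3,4,13].

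Acceleration was extended to several objectives by Tanabe et al. [19] and by Sonntag and Peitz [17]. Zhang and Yang [22] stated the $o(1/k^2)$ merit rate and the convergence of the iterates for $\alpha>3$. They also introduced an inexact algorithm and stated that it keeps this rate when $\sum k\|\epsilon^k\|<\infty$. Their argument treats $\min_i[F_i(x^k)-F_i(x^*)]$ as nonnegative, which can fail for $m\ge2$, and we do not use their estimates. Recently, Huang [10] analysed the exact algorithm without this sign assumption. Under a standard boundedness hypothesis, he also proved the convergence of $F(x^k)$. Fan et al. [8] treated inexact subproblems in the unaccelerated method.

We answer the second question for the inexact algorithm of [22].

* If the initial level set is bounded and $\sum\|\epsilon^k\|^{4/3}<\infty$, then the iterates are bounded, $F(x^k)$ converges and the merit function tends to zero. This holds for all extrapolation parameters in $[0,1]$ and all constant step sizes up to $1/L$ (Theorem 1).
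* For the extrapolation of [22], every nonincreasing tolerance with $\sum\delta_k^{4/3}=\infty$ admits errors that destroy convergence. The iterates can escape to infinity although the level sets are bounded (Theorem 2). They can also traverse the entire Pareto set of a strictly convex problem infinitely often (Theorem 3).

So the tolerance $k^{-s}$ guarantees convergent objective values on level-bounded problems exactly when $s>3/4$. The hypothesis of [22] requires $s>2$. We do not claim the fast rates in the larger range (see Remark 3).

The exponent comes from circular motion. Errors of size $\omega^3$ can keep the iterates moving around a circle with steps of length $\omega$. Each such step changes the difference of two objectives by about $\omega^4$, always in the same direction.

The rest of the paper is arranged as follows. Sect. 2 collects notation and two lemmas. Sect. 3 states the algorithm, and Sect. 4 proves its convergence. Sect. 5 contains the counterexamples, and Sect. 6 concludes.

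## 2 Preliminary Results

Let $\triangle^m$ be the standard simplex and $D:=\bigcap_i\operatorname{dom}g_i$. Inequalities between vectors are componentwise. For $\lambda\in\triangle^m$ we write $f_\lambda:=\sum_i\lambda_if_i$, and likewise for other families indexed by $i$. The functions $g_\lambda$ and $F_\lambda$ are taken to be $+\infty$ outside $D$.

A point $x\in D$ is weakly Pareto optimal if no $z$ satisfies $F(z)<F(x)$. It is Pareto optimal if $F(z)\le F(x)$ implies $F(z)=F(x)$. The Pareto front is the image under $F$ of the set of Pareto optimal points. The merit function of [20],
$$u_0(x):=\sup_{z\in D}\min_i\,[F_i(x)-F_i(z)],\tag{3}$$
is nonnegative and vanishes exactly at the weakly Pareto optimal points.

For differentiable $h$, put $B_h(x,y):=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$.

**Lemma 1** [5, Theorem 5.8] *A differentiable convex function $h$ on $\mathbb R^n$ has an $\ell$-Lipschitz gradient if and only if $\frac\ell2\|\cdot\|^2-h$ is convex. In that case*
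$$\frac1{2\ell}\|\nabla h(x)-\nabla h(y)\|^2\le B_h(x,y)\le\frac\ell2\|x-y\|^2.\tag{4}$$

In particular, (4) then also applies to $\frac\ell2\|\cdot\|^2-h$.

For a sequence with $x^{-1}=x^0$, write
$$v^k:=x^k-x^{k-1},\qquad d^k:=v^k-v^{k-1}.$$
The next lemma is a discrete form of the Gagliardo–Nirenberg inequality $\|x'\|_4^2\le C\|x\|_\infty\|x''\|_2$ [11], with the classical proof.

**Lemma 2** *If $\|x^k-x^0\|\le R$ for $0\le k\le N$, then*
$$\sum_{k=1}^N\|v^k\|^4\le R^2\Big(4\|v^N\|^2+9\sum_{k=1}^N\|d^k\|^2\Big).$$

*Proof.* Denote the two sums by $V^4$ and $A^2$, and let $J(v):=\|v\|^2v$. The derivative of $J$ has norm $3\|v\|^2$, so
$$\|J(v)-J(v')\|\le\tfrac32(\|v\|^2+\|v'\|^2)\|v-v'\|.$$
Summation by parts, $\|v^N\|\le2R$ and the Cauchy–Schwarz inequality give
$$V^4=\langle J(v^N),x^N-x^0\rangle-\sum_{k=1}^N\langle J(v^k)-J(v^{k-1}),x^{k-1}-x^0\rangle\le2R^2\|v^N\|^2+3RV^2A.$$
Now use $3RV^2A\le\frac12V^4+\frac92R^2A^2$. ∎

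## 3 The inexact fast proximal gradient algorithm for multi-objective optimization

We allow general extrapolation parameters and a separate error in each gradient. Since the results are asymptotic, the stopping test is omitted.

> **Algorithm 1.** Choose $x^{-1}=x^0\in D$, $\ell\ge L$ and $\beta_k\in[0,1]$. For $k=0,1,\dots$, compute
> $$y^{k+1}=x^k+\beta_k(x^k-x^{k-1}),\qquad x^{k+1}=\arg\min_z\Big\{\max_iM_i(z)+\frac\ell2\|z-y^{k+1}\|^2\Big\},\tag{5}$$
> where
> $$M_i(z):=\langle\nabla f_i(y^{k+1})+\epsilon_i^{k+1},z-y^{k+1}\rangle+g_i(z)+f_i(y^{k+1})-F_i(x^k).$$

Put $e_k:=\max_i\|\epsilon_i^k\|$. We call the errors *common* if $\epsilon_i^k=\epsilon^k$ for all $i$. Algorithm 2 of [22] is the case of common errors, $\ell=L$ and $\beta_k=\frac{k-1}{k+\alpha-1}$ for $k\ge1$.

When one step is under discussion, we abbreviate
$$y:=y^{k+1},\qquad a:=x^{k+1}-y,\qquad\epsilon_i:=\epsilon_i^{k+1},\qquad M_i:=M_i(x^{k+1}).$$
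The definition of $M_i$ gives
$$\Delta_i:=F_i(x^{k+1})-F_i(x^k)=M_i-\langle\epsilon_i,a\rangle+B_{f_i}(x^{k+1},y).\tag{6}$$

**Lemma 3** *A point $x^{k+1}\in D$ solves the subproblem in (5) if and only if there are $\lambda=\lambda^{k+1}\in\triangle^m$, supported on the indices that maximize $M_i$, and $\eta\in\partial g_\lambda(x^{k+1})$ such that*
$$\nabla f_\lambda(y)+\epsilon_\lambda+\eta+\ell a=0.\tag{7}$$

*Proof.* The subproblem is to minimize $s+\frac\ell2\|z-y\|^2$ over $(z,s)\in D\times\mathbb R$, subject to $M_i(z)\le s$ for all $i$. Slater's condition holds because $s$ is free. The claim is the Kuhn–Tucker theorem for this program [12, Sect. 28]. ∎

## 4 The convergence analysis of Algorithm 1 for (1)

Define the energies
$$\mathscr E_i^k:=F_i(x^k)+\frac\ell2\|v^k\|^2.$$
Without errors they are nonincreasing [10,19]. We keep track of the amount by which they decrease. For the step from $x^k$ to $x^{k+1}$, put
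$$P_i:=\frac\ell2\|a\|^2-B_{f_i}(x^{k+1},y)\ge0,\qquad Q:=B_{f_\lambda}(x^k,y)\ge0,$$
$$\Gamma_{k+1}:=\sum_iP_i+Q+\frac\ell2(1-\beta_k^2)\|v^k\|^2,$$
$$\pi^{k+1}:=\nabla f_\lambda(x^{k+1})+\eta\in\partial F_\lambda(x^{k+1}).$$

**Lemma 4** *For $k\ge0$ and every $i$,*
$$\mathscr E_i^{k+1}+P_i+Q+\frac\ell2(1-\beta_k^2)\|v^k\|^2\le\mathscr E_i^k+e_{k+1}\big(\|v^k\|+\|d^{k+1}\|\big),\tag{8}$$
$$\|\pi^{k+1}\|^2\le4\ell\,\Gamma_{k+1}+2e_{k+1}^2.\tag{9}$$
*For $k\ge1$,*
$$\ell\|d^{k+1}\|^2\le24\langle\pi^{k+1}-\pi^k,v^{k+1}\rangle+48\,\Gamma_{k+1}+\frac{288}\ell e_{k+1}^2.\tag{10}$$

*Proof.* Let $M:=\max_iM_i=M_\lambda$. We have
$$f_\lambda(y)-f_\lambda(x^k)=\langle\nabla f_\lambda(y),y-x^k\rangle-Q,\qquad g_\lambda(x^{k+1})-g_\lambda(x^k)\le\langle\eta,v^{k+1}\rangle.$$
By (7) and $v^{k+1}=a+\beta_kv^k$, it follows that
$$M\le\langle\nabla f_\lambda(y)+\eta,v^{k+1}\rangle+\langle\epsilon_\lambda,a\rangle-Q=-\ell\langle a,v^{k+1}\rangle-\beta_k\langle\epsilon_\lambda,v^k\rangle-Q.$$
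Insert this in (6) and use $\|a\|^2-2\langle a,v^{k+1}\rangle=\beta_k^2\|v^k\|^2-\|v^{k+1}\|^2$. We get
$$\Delta_i\le\frac\ell2\big(\beta_k^2\|v^k\|^2-\|v^{k+1}\|^2\big)-P_i-Q+e_{k+1}\big(\beta_k\|v^k\|+\|a\|\big).$$
Since $a=d^{k+1}+(1-\beta_k)v^k$, this proves (8).

By (7), $\pi^{k+1}+\epsilon_\lambda=\nabla f_\lambda(x^{k+1})-\nabla f_\lambda(y)-\ell a$. Applying (4) to $\frac\ell2\|\cdot\|^2-f_\lambda$ gives
$$\|\pi^{k+1}+\epsilon_\lambda\|^2\le2\ell P_\lambda,$$
and (9) follows.

For (10), put $B:=B_{f_\lambda}(x^k,x^{k+1})$ and write
$$\ell a=[\nabla f_\lambda(x^{k+1})-\nabla f_\lambda(x^k)]+[\nabla f_\lambda(x^k)-\nabla f_\lambda(y)]-[\pi^{k+1}+\epsilon_\lambda].$$
The squared norms of the three brackets are at most $2\ell B$, $2\ell Q$ and $2\ell P_\lambda$. Hence
$$\ell\|a\|^2\le6(B+Q+P_\lambda).\tag{11}$$
The subgradient inequalities for $\eta$ and for $\pi^k$ give
$$B\le\langle\pi^{k+1},v^{k+1}\rangle-\sum_i\lambda_i\Delta_i,\qquad0\le\sum_i\lambda_i^k\Delta_i-\langle\pi^k,v^{k+1}\rangle.$$
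Moreover, (6) gives
$$\sum_i\lambda_i^k\Delta_i\le M+\frac\ell2\|a\|^2+e_{k+1}\|a\|,\qquad\sum_i\lambda_i\Delta_i\ge M+\frac\ell2\|a\|^2-P_\lambda-e_{k+1}\|a\|.$$
Together, these four inequalities yield
$$B\le\langle\pi^{k+1}-\pi^k,v^{k+1}\rangle+P_\lambda+2e_{k+1}\|a\|.$$
Substitute in (11) and use $12e_{k+1}\|a\|\le\frac\ell2\|a\|^2+\frac{72}\ell e_{k+1}^2$. Then
$$\ell\|a\|^2\le12\langle\pi^{k+1}-\pi^k,v^{k+1}\rangle+24P_\lambda+12Q+\frac{144}\ell e_{k+1}^2.$$
Finally, $\|d^{k+1}\|^2\le2\|a\|^2+2(1-\beta_k^2)\|v^k\|^2$, which proves (10). ∎

Let $\mu\in[0,L]$ be such that every $f_i-\frac\mu2\|\cdot\|^2$ is convex. The value $\mu=0$ is always allowed. Set
$$\gamma_k:=\ell(1-\beta_k^2)+\mu\beta_k^2\in[0,\ell],$$
and read $e_{k+1}^2/\gamma_k$ as $+\infty$ when $\gamma_k=0$.

**Theorem 1** *Let $\{x^k\}$ be generated by Algorithm 1, and suppose that $\{x:F(x)\le F(x^0)\}$ is bounded. Assume that $\sum_ke_k^{4/3}<\infty$, or more generally that*
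$$\sum_{k\ge0}\min\Big\{e_{k+1}^{4/3},\ \frac{e_{k+1}^2}{\gamma_k}\Big\}<\infty.\tag{12}$$
*Then*

(i) *$\{x^k\}$ is bounded and $\sum_k\|x^{k+1}-x^k\|^4<\infty$;*

(ii) *$F(x^k)$ converges to some $\bar F\in\mathbb R^m$;*

(iii) *$\sum_{k\ge1}u_0(x^k)^2<\infty$, and every cluster point of $\{x^k\}$ is weakly Pareto optimal;*

(iv) *if every $F_i$ is strictly convex on $D$, then $x^k$ converges to a Pareto optimal point.*

*Proof.* In this proof, $C$ denotes constants that may depend on the run but not on $N$ or $k$. Since $\gamma_k\le\ell$, condition (12) implies $e_k\to0$, and then $\sum e_k^2<\infty$.

(i) Define
$$S_N:=\sum_{k=0}^{N-1}e_{k+1}\big(\|v^k\|+\|d^{k+1}\|\big),\qquad G_N:=\|v^N\|^2+\sum_{k=1}^N\Gamma_k,$$
$$R_N:=\max_{k\le N}\|x^k-x^0\|,\qquad A_N^2:=\sum_{k=1}^N\|d^k\|^2,\qquad V_N^4:=\sum_{k=1}^N\|v^k\|^4.$$
We bound the last four quantities in terms of $S_N$.

The closed convex function $\Phi:=\max_i[F_i-F_i(x^0)]$ has a nonempty bounded sublevel set, so all its sublevel sets are bounded [12, Corollary 8.7.1]. Together with convexity and $\Phi(x^0)=0$, this gives
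$$\|x-x^0\|\le C\max\{1,\Phi(x)\}\qquad\text{for all }x.\tag{13}$$
By (8), $\Phi(x^k)\le S_N$ for $k\le N$. Hence $R_N\le C(1+S_N)$.

Next, sum (8) over $i$ and over $0\le k<N$. Each $F_i$ has an affine minorant, so
$$\frac{m\ell}2\|v^N\|^2+\sum_{k=1}^N\Gamma_k\le\sum_i[F_i(x^0)-F_i(x^N)]+mS_N\le C(1+R_N+S_N).$$
Thus $G_N\le C(1+S_N)$.

By (9), $\sum_{k=1}^N\|\pi^k\|^2\le C(1+G_N)$. Sum (10) over $1\le k<N$, using
$$\sum_{k=1}^{N-1}\langle\pi^{k+1}-\pi^k,v^{k+1}\rangle=\langle\pi^N,v^N\rangle-\langle\pi^1,v^1\rangle-\sum_{k=1}^{N-1}\langle\pi^k,d^{k+1}\rangle.$$
We obtain $A_N^2\le C(1+G_N)+C(1+G_N)^{1/2}A_N$, and therefore $A_N^2\le C(1+S_N)$. Lemma 2 now gives
$$V_N^4\le C(1+S_N)^3.$$

It remains to bound $S_N$. Split $\sum e_{k+1}\|v^k\|$ according to which entry attains the minimum in (12). On the first set of indices, use Hölder's inequality with exponents $4/3$ and $4$. On the second, use the Cauchy–Schwarz inequality and $\gamma_k\|v^k\|^2\le2\Gamma_{k+1}$, which follows from $Q\ge\frac\mu2\beta_k^2\|v^k\|^2$. Also $\sum_{k<N}e_{k+1}\|d^{k+1}\|\le CA_N$. Altogether,
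$$S_N\le C\big(V_N+G_N^{1/2}+A_N\big)\le C(1+S_N)^{3/4}.$$
So $S_N$ is bounded, and hence so are $R_N$, $G_N$ and $V_N$.

(ii) By (8), $\mathscr E_i^k-S_k$ is nonincreasing, and by the proof of (i) it is bounded below. Since $S_k$ converges and $v^k\to0$, each $F_i(x^k)$ converges.

(iii) In (3) with $x=x^k$, it is enough to consider points $z$ with $F(z)\le F(x^k)$. By (13), these lie in a bounded set independent of $k$. For such $z$ and $k\ge1$,
$$\min_i[F_i(x^k)-F_i(z)]\le F_{\lambda^k}(x^k)-F_{\lambda^k}(z)\le\langle\pi^k,x^k-z\rangle\le C\|\pi^k\|.$$
Thus $\sum u_0(x^k)^2<\infty$. In particular, no $z$ satisfies $F(z)<\bar F$. By lower semicontinuity, every cluster point $\bar x$ has $F(\bar x)\le\bar F$, so it is weakly Pareto optimal.

(iv) If two different points satisfied $F\le\bar F$, their midpoint would satisfy $F<\bar F$. Hence $\{x:F(x)\le\bar F\}$ is a single point. This point is Pareto optimal, and it is the only cluster point. ∎

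**Remark 1** If $\sup_k\beta_k<1$, or if all the $f_i$ are strongly convex, then $\sum e_k^2<\infty$ implies (12). This covers the unaccelerated method. The term $Q$ expresses the implicit Hessian damping of Nesterov's scheme, which is known from the single-objective case [1,15]. Inequality (10) is what allows the endpoint $\ell=L$ used in [22].

## 5 Instability

In this section we show that the exponent $4/3$ cannot be increased. The examples have $m=2$, $g_1=g_2=0$, $L=1$ and common errors. Multiplying $f_i$, $\ell$ and the errors by the same positive constant leaves the iterates unchanged, so $L=1$ is no restriction. We fix data satisfying the following hypothesis.

**(H)** *$\ell\ge1$; the $\beta_k\in[0,1]$ satisfy $1-\beta_k=O(k^{-\nu})$ for some $\nu>1/2$; and $\{\delta_k\}$ is positive and nonincreasing with $\sum_k\delta_k^{4/3}=\infty$.*

The extrapolation rules of [19] and [22] satisfy this with $\nu=1$.

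We prescribe the iterates and recover the errors from (7). The motion takes place in blocks of steps $k\to k+1$, $K\le k<2K$, where $K=2^j$. Put
$$b_K:=\min\{1,K\delta_{2K}^{4/3}\},$$
and call $K$ *good* if $j\ge4$ and $b_K\ge j^{-2}$. By Cauchy's condensation test and $\sum j^{-2}<\infty$,
$$\sum_{K\text{ good}}b_K=\infty.\tag{14}$$
For good $K$ and a parameter $c\in(0,1]$, let $\Omega:=c(b_K/K)^{1/4}$. Then
$$\Omega^3\le c^3\delta_{2K},\qquad K\Omega^4=c^4b_K,\qquad\frac{c^2}{j\sqrt K}\le\Omega^2\le\frac1{\sqrt K}.\tag{15}$$

Let $\chi$ be the continuous function that vanishes outside $[\frac98,\frac{15}8]$, equals $1$ on $[\frac54,\frac74]$, and is affine on the two remaining intervals. Within a block, define angular steps and angles by
$$\omega_k:=\Omega\,\chi(k/K),\qquad\varphi_k:=\varphi_{k-1}+\omega_k.$$
At least $K/2$ steps of the block have $\omega_{k+1}=\Omega$. For fixed $c$ and all large good $K$, (H) and (15) give
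$$|\omega_{k+1}-\omega_k|\le\Omega^3,\qquad1-\beta_k\le\Omega^2\qquad(K\le k<2K).\tag{16}$$

We identify $\mathbb R^2$ with $\mathbb C$. From now on, $C$ and the constants in $O(\cdot)$ depend only on $\ell$. How large $K$ must be may depend on everything chosen before it.

**Lemma 5** *Assume (16), and let $K\le k<2K$. Let $\xi^l=\rho_l\mathrm e^{\mathrm i\varphi_l}$ for $l=k-1,k$, where $\rho_l>0$ and $|\rho_{k-1}/\rho_k-1|\le\Omega^3$. Then*
$$\xi^k+\beta_k(\xi^k-\xi^{k-1})=\rho_k\mathrm e^{\mathrm i\varphi_{k+1}}\big(1+\omega_{k+1}^2+O(\Omega^3)\big).$$

*Proof.* Write $\omega=\omega_{k+1}$. The left side divided by $\rho_k\mathrm e^{\mathrm i\varphi_{k+1}}$ is
$$\mathrm e^{-\mathrm i\omega}\Big[1+\beta_k\Big(1-\frac{\rho_{k-1}}{\rho_k}\mathrm e^{-\mathrm i\omega_k}\Big)\Big].$$
The inner bracket equals $1-\mathrm e^{-\mathrm i\omega}+O(\Omega^3)$, which is $O(\Omega)$. So $\beta_k$ may be replaced by $1$ at the cost of $O(\Omega^3)$. Finally,
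$$\mathrm e^{-\mathrm i\omega}(2-\mathrm e^{-\mathrm i\omega})=1-(1-\mathrm e^{-\mathrm i\omega})^2=1+\omega^2+O(\Omega^3).\qquad∎$$

The first example shows the mechanism in its simplest form. Its level sets are bounded, and all its points are weakly Pareto optimal.

**Theorem 2** *Assume (H), and let $f_1=0$ and $f_2=\frac12\|\cdot\|^2$ on $\mathbb R^2$. For every $x^0\ne0$ there are common errors with $\|\epsilon^k\|\le\delta_k$ for which $\|x^k\|\to\infty$.*

*Proof.* For common errors,
$$M_2-M_1=\langle y,x^{k+1}\rangle-\tfrac12\|y\|^2-\tfrac12\|x^k\|^2.$$
By Lemma 3, a prescribed point $x^{k+1}$ is the next iterate for the error
$$\epsilon^{k+1}=\ell(y-x^{k+1})-\lambda_2y$$
in each of the following two cases:

* $M_1=M_2$ and $0\le\lambda_2\le1$;
* $x^{k+1}=x^k$ and $\lambda_2=0$, because then $M_2-M_1=-\frac12\|y-x^k\|^2\le0$.

In particular, once $x^{k-1}=x^k$, the run can wait with zero error.

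Suppose that $x^{K-1}=x^K=\rho_K\mathrm e^{\mathrm i\varphi_K}$, with $\rho_K>0$ and $K$ large and good. For $K\le k<2K$, put $\hat y:=y/(\rho_k\mathrm e^{\mathrm i\varphi_{k+1}})$ and choose
$$x^{k+1}=\rho_{k+1}\mathrm e^{\mathrm i\varphi_{k+1}},\qquad\lambda_2=\ell\omega_{k+1}^2,\qquad\frac{\rho_{k+1}}{\rho_k}=\begin{cases}1+\dfrac{|\hat y-1|^2}{2\operatorname{Re}\hat y},&\omega_{k+1}>0,\\[2mm]1,&\omega_{k+1}=0.\end{cases}$$
If $\omega_{k+1}>0$, then $\langle y,x^{k+1}\rangle=\frac12\rho_k^2(|\hat y|^2+1)$, so the first case applies. Otherwise the second case applies.

Induction on $k$ with Lemma 5 gives
$$\hat y=1+\omega_{k+1}^2+O(\Omega^3),\qquad1\le\frac{\rho_{k+1}}{\rho_k}=1+\frac12\omega_{k+1}^4+O(\Omega^5).$$
Indeed, for large $K$ the second estimate supplies the hypothesis of Lemma 5 at the next step. By (15), for large $K$,
$$1+\frac{c^4b_K}8\le\frac{\rho_{2K}}{\rho_K}\le3,\qquad\|\epsilon^{k+1}\|\le C\rho_k\Omega^3\le3Cc^3\rho_K\delta_{k+1}.$$
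The block ends with $x^{2K-1}=x^{2K}$.

Given a target $T$, choose $c$ with $3Cc^3T\le1$. Use every sufficiently large good block until the radius at the end of a block exceeds $T$, and wait between blocks. By (14), this takes finitely many blocks. Repeat with targets tending to infinity. Since $\|x^k\|$ is nondecreasing, the result follows. ∎

We now produce a drift along the Pareto front itself. For $x=(\xi,t)\in\mathbb R^2\times\mathbb R$, consider
$$f_1(x)=H_1(\xi)+\tfrac12(t-1)^2,\qquad f_2(x)=H_2(\xi)+\tfrac12(t+1)^2,\tag{17}$$
where $H_1,H_2$ are convex with $1$-Lipschitz gradients and $H_i\ge H_i(0)=0$. The Pareto front is
$$\mathcal P=\Big\{\Big(\tfrac12(p-1)^2,\tfrac12(p+1)^2\Big):-1\le p\le1\Big\}.$$

Every sequence $\{\xi^k\}$ with $\xi^{-1}=\xi^0=0$ determines a run, as follows. A tilde denotes extrapolation, so that $\tilde\xi^{k+1}=\xi^k+\beta_k(\xi^k-\xi^{k-1})$. Set $p_{-1}=p_0=0$ and
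$$p_{k+1}=p_k+\tfrac12(B_{H_2}-B_{H_1})(\xi^{k+1},\tilde\xi^{k+1}),\qquad t^k=p_k-\tfrac12(H_2-H_1)(\xi^k).\tag{18}$$
With $x^k=(\xi^k,t^k)$ we have $(f_2-f_1)(x^k)=2p_k$. Hence (6) gives $M_1=M_2$ for every common error.

Let $\tau_k$ be the projection of $p_k$ onto $[-1,1]$, and take $\lambda=(\frac{1+\tau_k}2,\frac{1-\tau_k}2)$. By Lemma 3, $\{x^k\}$ is the run of Algorithm 1 from $x^0=0$ with the errors
$$\epsilon^{k+1}=-\Big(\ell(\xi^{k+1}-\tilde\xi^{k+1})+\nabla H_\lambda(\tilde\xi^{k+1}),\ \ \ell(t^{k+1}-\tilde t^{k+1})+\tilde t^{k+1}-\tau_k\Big).\tag{19}$$
If $|p_k|\le1$, the last component of (19) is at most $C\max_{|l-k|\le1}|t^l-p_k|$ in absolute value. In that case we also have
$$u_0(x^k)\le f_\lambda(x^k)-\min f_\lambda=H_\lambda(\xi^k)+\tfrac12(t^k-p_k)^2.\tag{20}$$

We say that the run *rests at $\xi$ at time $N$* if $\xi^{N-2}=\xi^{N-1}=\xi^N=\xi$. Then $p_{N-1}=p_N$ and $x^{N-1}=x^N$, whatever $H_1$ and $H_2$ are. For $r>0$, let
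$$h_r(\xi):=\tfrac12\max\{|\xi|-r,0\}^2.$$
This is half the squared distance to a disc, so it is convex with a $1$-Lipschitz gradient.

**Lemma 6** *Assume (H). Let $0<r\le1$ and $w>0$, and suppose that $(H_1,H_2)=(\frac12h_r,h_r)$ on the disc $|\xi|<r+w$. Suppose that the run rests at $0$ at time $N$, and that $-1<p_N<q<1$. Then it can be continued to a time $N'$ at which it rests at $0$ again, with $p_{N'}>q$ and*
$$\|\epsilon^k\|<\delta_k,\quad|p_k|<1,\quad|\xi^k|<r+\frac w2,\quad|\xi^k-\xi^{k-1}|<\frac w2\qquad(N<k\le N').\tag{21}$$
*If instead $(H_1,H_2)=(h_r,\frac12h_r)$ on that disc and $-1<q<p_N<1$, the same holds with $p_{N'}<q$.*

*Proof.* The second case follows from the first by exchanging the objectives and replacing $t$ by $-t$.

The last two bounds in (21) keep $\xi^k$ and $\tilde\xi^k$ in the given disc. So we may compute as if $(H_1,H_2)=(\frac12h,h)$ everywhere, where $h=h_r$. Then
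$$H_\lambda=\kappa_kh,\qquad\kappa_k:=\frac{3-\tau_k}4\in[\tfrac12,1],\qquad t^k=p_k-\tfrac14h(\xi^k).$$
By (18) and (4),
$$\tfrac18|\nabla h(\xi^{k+1})-\nabla h(\tilde\xi^{k+1})|^2\le p_{k+1}-p_k\le\tfrac18|\xi^{k+1}-\tilde\xi^{k+1}|^2.\tag{22}$$
A run resting in the disc $|\xi|\le r$ with $|p_k|\le1$ can wait with zero error. Besides waiting, we use two kinds of blocks.

*Transport blocks.* Starting from rest at time $K$, move at constant speed from $0$ to a point of the circle $|\xi|=r$, or back. Arrive at time $3K/2$ and stay there until time $2K$. Then $h(\xi^k)=0$, $\nabla h(\xi^k)=0$ and $|\xi^{k+1}-\tilde\xi^{k+1}|=O(1/K)$.

By (22), $p_k$ increases by $O(1/K)$ in total. As long as $|p_k|\le1$, the errors (19) are $O(1/K)$. For large good $K$ they are smaller than $\delta_{2K}$, because $\delta_{2K}\ge(j^2K)^{-3/4}$.

*Rotation blocks.* Starting from rest at $r\mathrm e^{\mathrm i\varphi_K}$ at time $K$, put $\rho_{K-1}=\rho_K=r$ and define recursively
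$$\xi^{k+1}=\rho_{k+1}\mathrm e^{\mathrm i\varphi_{k+1}},\qquad\rho_{k+1}=r\Big(1+\Big(\frac\ell{\kappa_k}-1\Big)\omega_{k+1}^2\Big).$$
The run rests on the circle again at time $2K$. Since $r\le\rho_k\le r(1+2\ell\Omega^2)$, all steps of $\xi^k$ are $O(\Omega)$. By (22), consecutive values of $p_k$, and hence of $\kappa_k$, differ by $O(\Omega^2)$. Together with (16), this gives $\rho_{k+1}/\rho_k=1+O(\Omega^4)$.

So Lemma 5 applies for large $K$. With $\omega=\omega_{k+1}$ and $\mathbf n=\mathrm e^{\mathrm i\varphi_{k+1}}$, it gives
$$\tilde\xi^{k+1}=r\Big(1+\frac\ell{\kappa_k}\omega^2\Big)\mathbf n+O(\Omega^3).$$
As $\nabla h$ is $1$-Lipschitz, we obtain
$$\begin{aligned}\xi^{k+1}-\tilde\xi^{k+1}&=-r\omega^2\mathbf n+O(\Omega^3),\\ \kappa_k\nabla h(\tilde\xi^{k+1})&=\ell r\omega^2\mathbf n+O(\Omega^3),\\ \nabla h(\tilde\xi^{k+1})-\nabla h(\xi^{k+1})&=r\omega^2\mathbf n+O(\Omega^3).\end{aligned}\tag{23}$$

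By (22) and (23), $0\le p_{k+1}-p_k\le C\Omega^4$. If $\omega=\Omega$ and $K$ is large, then also $p_{k+1}-p_k\ge r^2\Omega^4/16$. Therefore
$$\frac{r^2c^4}{32}\,b_K\le p_{2K}-p_K\le Cc^4.\tag{24}$$
By the first two lines of (23), the $\xi$-component of (19) is $O(\Omega^3)$. Since $h(\xi^k)=O(\Omega^4)$, the $t$-component is $O(\Omega^4)$ as long as $|p_k|\le1$. In that case, by (15),
$$\|\epsilon^{k+1}\|\le Cc^3\delta_{k+1}.\tag{25}$$

*Assembling the blocks.* Choose $c$ so small that $Cc^4<1-q$ in (24) and $Cc^3<1$ in (25). First transport the run to the circle, in a good block so late that $p_k$ stays below $q$. Then rotate in every later, sufficiently large good block, until $p_{2K}>q$ for the first time. This happens by (14) and (24), and at that moment $p_{2K}<1$. Finally, transport the run back to $0$, in a good block so late that $p_k$ stays below $1$.

Since $p_k$ is nondecreasing, $|p_k|<1$ throughout, so the error estimates apply. The last two bounds in (21) hold when all the blocks used are large enough. ∎

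**Theorem 3** *Assume (H). In each of the following cases there are common errors with $\|\epsilon^k\|\le\delta_k$ for which the run from $x^0=0$ is bounded, satisfies $u_0(x^k)\to0$ and $\|x^{k+1}-x^k\|\to0$, and has the stated property.*

(i) *For the fixed coercive convex problem on $\mathbb R^2\times\mathbb R^2\times\mathbb R$ given by*
$$f_1=\tfrac12h_1(\xi)+h_1(\zeta)+\tfrac12(t-1)^2,\qquad f_2=h_1(\xi)+\tfrac12h_1(\zeta)+\tfrac12(t+1)^2,$$
*the set of cluster points of $\{F(x^k)\}$ is the whole Pareto front $\mathcal P$.*

(ii) *For some coercive, strictly convex $f_1,f_2$ on $\mathbb R^3$ with $1$-Lipschitz gradients, depending on the data in (H), the set of cluster points of $\{x^k\}$ is the whole Pareto set, which is the segment $\{0\}\times[-1,1]$.*

*Proof.* We build the run in stages $l=1,2,\dots$, with targets $q_l:=(-1)^{l+1}(1-2^{-l})$. It starts by resting at the origin until time $N_0=1$.

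(i) On the subspace $\zeta=0$, the problem has the form (17) with $(H_1,H_2)=(\frac12h_1,h_1)$. On the subspace $\xi=0$, it has this form with $(H_1,H_2)=(h_1,\frac12h_1)$. At points of either subspace, both gradients lie in that subspace. So, by Lemma 3, a step for either restricted problem is a step for the full problem.

At stage $l$, apply Lemma 6 with $r=1$, $w=2^{-l}$ and $q=q_l$. Use the first subspace for odd $l$ and the second for even $l$. Each stage ends at rest on the $t$-axis, so the stages fit together.

By (18), (20) and (21), the run is bounded, and each of
$$p_{k+1}-p_k,\qquad t^k-p_k,\qquad h_1(\xi^k),\qquad h_1(\zeta^k),\qquad x^{k+1}-x^k,\qquad u_0(x^k)$$
tends to zero. Also $\limsup p_k=1$ and $\liminf p_k=-1$. Hence the cluster set of $\{p_k\}$ is $[-1,1]$, which proves (i).

(ii) For a measurable function $\psi:(0,\infty)\to[0,1]$, define
$$H[\psi](\xi):=\int_0^{|\xi|}(|\xi|-s)\psi(s)\,ds.$$
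This function is differentiable and convex, and $H[\psi]+H[1-\psi]=\frac12|\cdot|^2$. By Lemma 1, its gradient is $1$-Lipschitz. If $\psi>0$ everywhere, its radial profile is strictly increasing and strictly convex, so $H[\psi]$ is strictly convex. Moreover, $|\nabla H[\psi]-\nabla H[\psi']|\le\int|\psi-\psi'|$ everywhere.

We measure the distance between pairs $(\psi_1,\psi_2)$ by $\max_i\int|\psi_i-\psi_i'|$. For a fixed finite sequence $\{\xi^k\}$ and $H_i=H[\psi_i]$, the quantities in (18) and (19) depend continuously on the pair.

Let $r_l:=2^{-l}$. We construct times $N_l$, points $\xi^k$ for $k\le N_l$, and pairs $(\psi_1^l,\psi_2^l)$ that vanish on $(0,r_l)$ and are positive on $[r_l,\infty)$. The run will rest at $0$ at time $N_l$, and the $l$-th pair will satisfy
$$\|\epsilon^k\|<\delta_k,\quad|p_k|<1\quad(1\le k\le N_l),\qquad(-1)^{l'+1}p_{N_{l'}}>1-2^{-l'}\quad(1\le l'\le l).\tag{26}$$
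Start with $\psi_1^0=\psi_2^0=\mathbf 1_{[1,\infty)}$ and $w_0=\frac12$.

Suppose that stage $l-1$ is complete. Condition (26) consists of finitely many strict inequalities. So there is $\varepsilon_l>0$ such that, with the points $\xi^k$ kept fixed, (26) for stage $l-1$ holds for every pair at distance at most $\varepsilon_l$ from $(\psi_1^{l-1},\psi_2^{l-1})$. Put $w_l:=\min\{w_{l-1}/2,\varepsilon_l/4\}$, which is less than $r_l$, and
$$\psi_i^l:=\psi_i^{l-1}+s_i\mathbf 1_{[r_l,\,r_l+w_l)}+w_l\mathbf 1_{[r_l+w_l,\,r_{l-1})}.$$
Here $(s_1,s_2)=(\frac12,1)$ for odd $l$ and $(s_1,s_2)=(1,\frac12)$ for even $l$.

The pair has moved by at most $2w_l$, so it still satisfies (26) for stage $l-1$. On the disc $|\xi|<r_l+w_l$ we have $H[\psi_i^l]=s_ih_{r_l}$. Lemma 6 with $r=r_l$, $w=w_l$ and $q=q_l$ now completes stage $l$. In this stage $|\xi^k|<2r_l$.

Let $\psi_i:=\lim_l\psi_i^l$ and $H_i:=H[\psi_i]$. Then $0<\psi_i\le1$, and $\psi_i=1$ on $[1,\infty)$. So the objectives (17) are coercive and strictly convex, with Pareto set $\{0\}\times[-1,1]$. The limit pair is at distance at most $\sum_{l'\ge l}2w_{l'}\le4w_l\le\varepsilon_l$ from the pair of stage $l-1$. Therefore it satisfies (26) for every $l$.

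Finally, $\xi^k\to0$. By (18) and (20), we get $p_{k+1}-p_k\to0$, $t^k-p_k\to0$, $x^{k+1}-x^k\to0$ and $u_0(x^k)\to0$. By (26), the cluster set of $\{p_k\}$ is $[-1,1]$, which proves (ii). ∎

Theorems 1–3 give the exact criterion.

**Corollary 1** *Fix $\ell\ge L>0$ and $\beta_k\in[0,1]$ with $1-\beta_k=O(k^{-\nu})$ for some $\nu>1/2$. Let $\{\delta_k\}$ be positive and nonincreasing. Consider all runs of Algorithm 1 with $e_k\le\delta_k$, on all problems (1) with bounded initial level set, for all $m$ and $n$. The following are equivalent:*

(i) *$\sum_k\delta_k^{4/3}<\infty$;*

(ii) *every such run is bounded;*

(iii) *$F(x^k)$ converges in every such run;*

(iv) *$x^k$ converges in every such run with strictly convex objectives.*

*The equivalence remains true if only $m=2$, $g_1=g_2=0$ and common errors are allowed.*

**Remark 2** Take $\delta_k=k^{-3/4}$ in Theorem 3(ii). This gives one strictly convex problem and one nonconvergent run whose errors satisfy $\sum\|\epsilon^k\|^q<\infty$ for every $q>4/3$. By Theorem 1, the unaccelerated method converges on the same problem with the same errors. So does every method with $\liminf k^\nu(1-\beta_k)>0$ for some $\nu<1/2$. Thus the failure is caused by acceleration, and the number $1/2$ in (H) cannot be lowered. By Remark 1, the objectives cannot be made strongly convex for this tolerance.

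Assembling one convex function from widely separated scales is a known device. It is used in [16,21] to produce slow convergence without errors.

**Remark 3** Theorem 1 cannot be strengthened to include the step estimate $\|x^{k+1}-x^k\|=o(1/k)$ of [22], and its part (iv) fails for merely convex objectives. Take $m=1$, $f_1=h_1$, $g_1=0$ and the extrapolation of [22]. Let $x^k=\frac14\mathrm e^{\mathrm i\log(k+1)}$ for $k\ge0$. All extrapolated points lie in the unit disc, so this is a run with errors
$$\epsilon^{k+1}=\ell(y^{k+1}-x^{k+1})=O(k^{-2}),$$
where the constant also depends on $\alpha$. The run does not converge, and $k\|x^{k+1}-x^k\|\to\frac14$.

## 6 Conclusions

We have determined the error tolerance under which the inexact accelerated algorithm of Zhang and Yang still selects one objective vector. On convex problems with bounded initial level set, a nonincreasing tolerance $\delta_k$ guarantees this exactly when $\sum\delta_k^{4/3}<\infty$. Beyond that threshold, the merit function and the steps can tend to zero while the iterates of a strictly convex problem cross its whole Pareto set infinitely often. We have not determined the threshold for strictly convex problems in dimension at most two. We also do not know whether (12) is necessary when $1-\beta_k$ is of order $k^{-\nu}$ with $0<\nu\le1/2$.
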